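# SQUARE-INTEGRABILITY AND OPTIMAL RATES OF DENSITY ESTIMATORS FOR GENERAL FUNCTIONS OF OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

The density of a function of several independent observations can often be estimated at the parametric rate, but this already fails for the sum of two squares. We determine the optimal rate for every measurable, possibly vector-valued function, at every point where its density is defined throughout the model. The observations lie in a $d$-dimensional cube, and their density belongs to a Hölder ball of order $s\ge d/4$. Up to constant factors, the minimax risk is an explicit functional of one measure on the cube. The rate is parametric if and only if this measure has a square-integrable density. For subanalytic functions of real observations, only three types of rates occur. If $s>d/4$, one estimator is asymptotically normal and locally asymptotically minimax at all positive densities inside the ball at which a truncated information bound is positive and slowly varying.

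We also describe the limits of the square-integrability criterion. For real observations whose density may vanish, the critical smoothness rises from $1/4$ to $1/3$. For $s<d/4$, a square-integrable measure still guarantees the rate $n^{-4s/(4s+d)}$, but an example shows that the exact rate can then be governed by tuples of observations of any prescribed size.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with common density $f$, and let $q$ be a known function of $m\ge2$ arguments. Frees (1994) noticed that the density of $q(X_1,\dots,X_m)$ at a point $z$ can be easier to estimate than $f$ itself. His estimator, a kernel estimator averaged over all $m$-tuples of observations, can be $\sqrt n$-consistent. Extensions, including functional limit theorems, are due to Saavedra and Cao (2000), Schick and Wefelmeyer (2004), and Giné and Mason (2007). In these results the influence function is square-integrable.

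Schick and Wefelmeyer (2009a) pointed out that this property is typically lost for $q=X_1^2+X_2^2$, and asked how much depends on it. They found the rate $\sqrt{\log n/n}$ for the Frees estimator inside the support of $X_1^2$, and the parametric rate outside. They treat higher powers in (2009b), and efficiency for two squares in (2012). These papers use the explicit convolution structure and leave three questions open for general $q$. Is square-integrability the right criterion for the parametric rate? What is the best rate when it fails? What replaces the information bound?

We answer these questions for observations in $\Omega=[0,1]^d$ with a density in a Hölder ball of order $s\ge d/4$. For the third we need $s>d/4$ and a slow variation condition. We assume only that the estimand is defined for all continuous $f$ and is not constant. It then has the form

$$\theta(f)=\int f(x_1)\cdots f(x_m)\,\mu(dx)\tag{1.1}$$

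for a finite symmetric measure $\mu$. Let $\nu$ be $m$ times the marginal of $\mu$. Up to normalization, $\nu$ is the conditional law of a randomly chosen argument given $q=z$, for uniformly distributed observations. Theorem 1 shows that the minimax rate is

$$r_n=\sup\Big\{\int g\,d\nu:\ |g|_s\le1,\ \|g\|_2\le n^{-1/2}\Big\},\tag{1.2}$$

where $|g|_s$ is the Hölder norm. Lemma 1 computes $r_n$ from the masses that $\nu$ gives to dyadic cubes. In particular, the rate is parametric exactly when $\nu$ has a square-integrable density. The map $q$ need not be smooth or real-valued, and $z$ may be a critical value.

Theorem 2 gives the exact constant at positive densities when the rate is parametric or misses it by a slowly varying factor. A density with zeros can have a square-integrable influence function even though $\nu$ is not square-integrable. This is what happens for two squares outside the support. For $d=1$, Theorem 3 provides an estimator that is asymptotically linear at all such densities with Hölder exponent above $1/3$, and shows that $1/3$ cannot be lowered. Theorem 4 evaluates (1.2) for all subanalytic functions of real observations.

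For $s<d/4$ we do not obtain a formula for general $q$. Theorem 5 gives the worst possible rate under square-integrability. It also gives a function of real observations, with bounded influence function, whose exact rate is the slowest of $n^{-1/2}$ and

$$n^{-j(\lambda+js)/(j-1+2js)},\qquad j=2,\dots,M.$$

Here $M$ and $0<\lambda<1/2$ are parameters of the function, and the $j$th rate comes from $j$-tuples of neighboring observations.

Two examples show how Theorem 1 is used. In both, $s\ge d/4$.

**Example 1.** Let $d=1$, $0<z<1$, and $q=X_1^a+\dots+X_m^a$ with $a>0$ rational. The density of $\nu$ is proportional to $(z-x^a)^{\lambda-1}\mathbf 1[x^a<z]$ with $\lambda=(m-1)/a$. The minimax rate is $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-(s+\lambda)/(2s+1)}$ according as $a$ is smaller than, equal to, or larger than $2(m-1)$. For $m=a=2$, $s>1/4$ and positive $f$, the optimal variance in Theorem 2 is asymptotic to

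$$\frac{f^2(0)f(\sqrt z)}{2\sqrt z}\cdot\frac{\log n}{(2s+1)n}.$$

This is the variance of Schick and Wefelmeyer (2009a) for the bandwidth $n^{-1/(2s+1)}$.

**Example 2.** Let $q=\sum_{i=1}^m(X_i-c)(X_i-c)^\top$, where $c$ is the center of $\Omega$ and $m\ge d$. Take $z=\rho^2I$ with $0<\rho<1/2$. By orthogonal invariance, $\mu$ is uniform on a Stiefel manifold. Hence $\nu$ is uniform on the sphere $|x-c|=\rho$ if $m=d$. If $m>d$, it has a density proportional to $(\rho^2-|x-c|^2)^{(m-d-2)/2}$ inside this sphere. The minimax rate is $n^{-s/(2s+1)}$ for $m=d$, $\sqrt{\log n/n}$ for $m=d+1$, and $n^{-1/2}$ for $m\ge d+2$.

Several ingredients have a history. For linear functionals, Donoho and Liu (1991) show that a modulus like (1.2) gives the minimax rate. The link between regular estimability and differentiability is studied by van der Vaart (1991). Exact constants at a logarithmic rate occur in Golubev and Levit (1998). The threshold $d/4$ is known for integral functionals such as $\int f^2$ and $\int f^3$; see Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). These functionals have bounded influence functions, while (1.1) need not even be continuous in $L_2$. Our proofs rest instead on the positivity of $\mu$, which lets its marginal control all terms of the Hoeffding decomposition.

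Our partition is a stopping construction of Calderón–Zygmund type. The bias correction is a form of twicing; compare Newey, Hsieh and Robins (2004). The selection of resolution levels in Theorem 5 follows the idea of Tchetgen, Li, Robins and van der Vaart (2008). The lower bound there matches moments as in Lepski, Nemirovski and Spokoiny (1999). The random density in Theorem 3 is in the spirit of Ritov and Bickel (1990).

Section 2 gives the precise statements, and Section 3 proves them.

**2. Results.** Let $q$ be a measurable map from $\Omega^m$ into a Euclidean space, and fix a point $z$ of that space. Let $k$ be a bounded density on it with compact support, and let $k_b$ be $k$ rescaled to bandwidth $b$. The following condition is in force throughout.

(D) *For every continuous density $f$ on $\Omega$, the limit*

$$\theta(f)=\lim_{b\downarrow0}E_f\,k_b(z-q(X_1,\dots,X_m))$$

*exists and is finite, and $\theta$ is not constant.*

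If $q(X_1,\dots,X_m)$ has a density that is continuous at $z$, then $\theta(f)$ is its value there. Taking $f=1$ shows that the measures $\mu_b(dx)=k_b(z-q(x))\,dx$ have bounded mass as $b\downarrow0$. Symmetrizing a weak limit point gives (1.1). Put

$$T(g_1,\dots,g_m)=\int\prod_{i=1}^mg_i(x_i)\,\mu(dx),\qquad \nu_f(A)=mT(\mathbf 1_A,f,\dots,f).$$

The measure $\nu_f$ is the derivative of $\theta$ at $f$, and $\nu=\nu_1$.

For $s>0$, let $|g|_s$ be the maximum of the sup-norms of the derivatives of $g$ of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Fix $B>1$ and let $\mathcal F$ be the set of densities on $\Omega$ with $|f|_s\le B$. The minimax risk is

$$R_n=\inf_{\hat\theta}\sup_{f\in\mathcal F}\big(E_f(\hat\theta-\theta(f))^2\big)^{1/2}.$$

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. In Lemma 1, Proposition 1 and (2.7) the constants depend only on $m,d,s,B$. Elsewhere they may also depend on $q$, $z$ and a fixed density. Set

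$$\omega(t)=\sup\Big\{\int g\,d\nu:\ \|g\|_2\le1,\ |g|_s\le t\Big\},$$

so that $r_n=\omega(\sqrt n)/\sqrt n$.

We assign boundary points so that the dyadic cubes of each level partition $\Omega$. A dyadic cube $I$ with side $\ell_I$ and volume $|I|$ is called *$\Lambda$-heavy* if $\nu(I)\ge\Lambda\ell_I^{d+s}$. Let $\mathcal P_\Lambda$ be the family of maximal $\Lambda$-heavy cubes, and put

$$A(\Lambda)=\sum_{I\in\mathcal P_\Lambda}\ell_I^{d+2s},\qquad \Lambda(t)=\inf\{\Lambda>0:A(\Lambda)\le t^{-2}\}.$$

**LEMMA 1.** *For $t>1$ we have $\omega(t)\asymp\Lambda(t)/t$. The order of $\omega(t)$ is attained by a nonnegative function $g$.*

Our estimators are built from U-statistics. For a square-integrable kernel $H$ on $\Omega^m$, let $U(H)$ be its average over all ordered $m$-tuples of distinct observations. Let $P$ be the law with density $f$ and $P_n$ the empirical law. For $S\subset\{1,\dots,m\}$, let $H_S$ be the integral of $H$ with respect to $P$ in the variables outside $S$. The Hoeffding decomposition gives

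$$U(H)=E_fH+(P_n-P)\chi_f+D,\qquad \chi_f=\sum_{i=1}^mH_{\{i\}},\tag{2.1}$$

$$E_fD^2\lesssim\sum_{|S|\ge2}n^{-|S|}\int H_S^2\,dP^{|S|}.\tag{2.2}$$

Let $\Pi_I$ be the orthogonal projection of $L_2$ onto the polynomials of degree less than $s$ on $I$, extended by zero. Given $t>1$ and a power $N$ of $2^d$, let $Q$ be the sum of the $\Pi_I$ over $I\in\mathcal P_{2\Lambda(t)}$. Let $\Pi$ be their sum over the dyadic grid with $N$ cubes. Write $Q(x,y)$ for the kernel of $Q$, and $\Pi^{(i)}$ for $\Pi$ acting on the $i$th variable. Define

$$h(y)=\int\prod_{i=1}^mQ(x_i,y_i)\,\mu(dx),\qquad H=\sum_{i=1}^m\Big(\prod_{j\ne i}\Pi^{(j)}\Big)h-(m-1)\Big(\prod_{j=1}^m\Pi^{(j)}\Big)h.\tag{2.3}$$

The operator $Q$ makes the linear term in (2.1) square-integrable. The operator $\Pi$ controls the remaining terms.

**PROPOSITION 1.** *Let $N\le n$. For $f,f'\in\mathcal F$, the kernel (2.3) satisfies*

$$|E_fH-\theta(f)|\lesssim\omega(t)/t+\nu(\Omega)N^{-2s/d},\tag{2.4}$$

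$$\|\chi_f\|_2\lesssim\omega(t),\qquad\|\chi_f-\chi_{f'}\|_2\lesssim\omega(t)\|f-f'\|_\infty,\tag{2.5}$$

$$E_fD^2\lesssim\omega^2(t)N/n^2.\tag{2.6}$$

The choice $t=\sqrt n$ and $N\asymp n$ leads to our main result.

**THEOREM 1.** *For $s>0$ and $n\ge m$,*

$$r_n\lesssim R_n+\nu(\Omega)n^{-1/2},\qquad R_n\lesssim r_n+\nu(\Omega)n^{-2s/d}.\tag{2.7}$$

*If $s\ge d/4$, then $R_n\asymp r_n\asymp\Lambda(\sqrt n)/n$, and $R_n=O(n^{-1/2})$ if and only if $\nu$ has a square-integrable Lebesgue density. If $\nu$ has no such density, then $\sqrt nR_n\to\infty$ for every $s>0$.*

The threshold is sharp. For $q=X_1-X_2$ and $z=0$ we have $\theta(f)=\int f^2$, and $\nu$ is uniform. For $s<d/4$ the risk is nevertheless at least of order $n^{-4s/(4s+d)}$; see Birgé and Massart (1995).

We turn to exact constants. For positive $f\in\mathcal F$, define the truncated information bound $\sigma_f^2(t)$ by

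$$\sigma_f(t)=\sup\Big\{\int g\,d\nu_f:\ \int g=0,\ \int g^2/f\le1,\ |g|_s\le t\Big\}.$$

(S) *The density $f$ is positive on $\Omega$, $|f|_s<B$, $\sigma_f$ does not vanish identically, and $\sigma_f(2t)/\sigma_f(t)\to1$ as $t\to\infty$.*

If $\nu_f$ has a square-integrable density $\psi_f$, then $\sigma_f^2(t)$ increases to the usual bound $\operatorname{Var}_f\psi_f(X_1)$. If this variance is positive, the last two requirements in (S) hold automatically.

**THEOREM 2.** *Let $s>d/4$. There are estimators $\hat\theta$ and $\hat\sigma$ with the following properties at every $f$ satisfying (S), where $\sigma_n=\sigma_f(\sqrt n)$.*

*(i) Let $f_n\in\mathcal F$ converge uniformly to $f$. Under $f_n$, $\sqrt n(\hat\theta-\theta(f_n))/\sigma_n$ is asymptotically standard normal, and $\hat\sigma/\sigma_n\to1$ in probability.*

*(ii) Let $L$ be nonnegative, bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. For every estimator $\tilde\theta$ and every $\delta>0$,*

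$$\liminf_{n\to\infty}\ \sup_{f'\in\mathcal F,\ \|f'-f\|_\infty\le\delta}E_{f'}L\big(\sqrt n(\tilde\theta-\theta(f'))/\sigma_n\big)\ge EL(Z).$$

For positive $f$, the measures $\nu_f$ and $\nu$ are comparable. If $f$ has zeros, $\nu_f$ can be much smaller, and the relevant condition is the following.

(I) *There is a function $\psi_f$ with $f\,d\nu_f=\psi_ff\,dx$ and $\int\psi_f^2f<\infty$.*

**THEOREM 3.** *Let $d=1$.*

*(i) For every $q$ and $z$ satisfying (D), there is an estimator $\hat\theta$ such that*

$$\hat\theta=\theta(f)+(P_n-P)\psi_f+o_p(n^{-1/2})$$

*at every density $f$ that satisfies (I) and is Hölder with some exponent greater than $1/3$.*

*(ii) Let $0<s<1/3$, $q=X_1^a-X_2^a$ and $z=0$, with $a<2$ sufficiently close to $2$. Every estimator fails to be $\sqrt n$-consistent at some density that satisfies (I) and is Hölder with exponent $s$.*

The boundary cases $s=d/4$ in Theorem 2 and $s=1/3$ in Theorem 3 are not settled here.

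Next we evaluate the rate for globally subanalytic $q$. This class contains all semialgebraic maps and all maps that are analytic in a neighborhood of $\Omega^m$.

**THEOREM 4.** *Let $d=1$ and $s\ge1/4$. Let $q$ be globally subanalytic, and let (D) hold with $k$ uniform on a cube. There are a rational $\lambda\in[0,1]$ and an integer $\kappa\ge0$ such that the largest $\nu$-mass of an interval of length $u$ is of exact order $u^\lambda|\log u|^\kappa$ as $u\downarrow0$. Moreover,*

$$R_n\asymp\begin{cases}n^{-1/2},&\lambda>1/2,\\ n^{-1/2}(\log n)^{\kappa+1/2},&\lambda=1/2,\\ n^{-(s+\lambda)/(2s+1)}(\log n)^\kappa,&\lambda<1/2.\end{cases}$$

Our last result concerns $s<d/4$. For its second part, take $d=1$, $M\ge2$ and $0<\lambda<1/2$. Let $V$ be the range of $X_1,\dots,X_M$, write $Y_i=X_{M+i}$, and put

$$q=WV^{M-1-\lambda},\qquad W=Y_1Y_2+Y_3Y_4-Y_5Y_6-Y_7Y_8.\tag{2.8}$$

**THEOREM 5.** *Let $0<s<d/4$.*

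*(i) If $\nu$ has a square-integrable density, then $R_n\lesssim n^{-4s/(4s+d)}$.*

*(ii) For (2.8) and $z=0$, condition (D) holds, $\nu$ has a bounded density, and*

$$R_n\asymp n^{-1/2}+\sum_{j=2}^Mn^{-\rho_j},\qquad\rho_j=\frac{j(\lambda+js)}{j-1+2js}.$$

Each of the $M-1$ terms in the sum can dominate. For $\lambda=\gamma s$ and $s\downarrow0$, the ratio $\rho_i/s$ tends to $i+\gamma+1+(\gamma+1)/(i-1)$. For $\gamma=(j-1)^2-1/2$, this has its unique minimum over the integers $i\ge2$ at $i=j$.

**3. Proofs.** We begin with some elementary facts. The kernel of $\Pi_I$ is bounded by a multiple of $1/|I|$, and $\Pi_I$ reproduces Taylor polynomials. Hence

$$\sup_I|g-\Pi_Ig|\lesssim\ell_I^s|g|_s,\qquad\sup_I|g|\lesssim|I|^{-1/2}\|g\mathbf 1_I\|_2+\ell_I^s|g|_s.\tag{3.1}$$

Let $\varphi$ be smooth with compact support, and let $\ell_i\le1$. If the summands have disjoint supports, then

$$\Big|\sum_ia_i\varphi((\cdot-x_i)/\ell_i)\Big|_s\lesssim\sup_i|a_i|\ell_i^{-s}.\tag{3.2}$$

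Next let $H\ge0$ and $i\in S$. Suppose that in each variable $j\in S\setminus\{i\}$, the kernel $H$ is a linear combination of indicators of fixed disjoint sets of $P$-mass at least $\pi_j$. Then $H_S\le H_{\{i\}}\prod_j\pi_j^{-1}$, and therefore

$$\int H_S^2\,dP^{|S|}\le\prod_{j\in S\setminus\{i\}}\pi_j^{-1}\int H_{\{i\}}^2\,dP.\tag{3.3}$$

If $f,f'\in\mathcal F$ and $\int(f'-f)^2/f\le1/n$, the likelihood ratio of the sample has variance at most $e-1$. The Cauchy–Schwarz inequality then gives

$$|\theta(f')-\theta(f)|\le4R_n.\tag{3.4}$$

Finally, we use Markov's inequality $|p'(0)|\le2m^2\sup_{[0,1]}|p|$ for polynomials $p$ of degree at most $m$.

**PROOF OF LEMMA 1.** The function $A$ is nonincreasing and equals $1$ for $\Lambda\le\nu(\Omega)$. It tends to zero, because a heavy cube has $\ell_I^{d+s}\le\nu(\Omega)/\Lambda$. Thus $\nu(\Omega)\le\Lambda(t)<\infty$.

Take $\Lambda=2\Lambda(t)$ and $\mathcal P=\mathcal P_\Lambda$. The cubes of side $2^{-l}$ that are not heavy have total $\nu$-mass at most $\Lambda2^{-ls}$. So $\mathcal P$ covers $\nu$-almost all of $\Omega$. Each $I\in\mathcal P$ has a parent that is not heavy, whence $\nu(I)\le2^{d+s}\Lambda\ell_I^{d+s}$. With $\bar\psi=\sum_{I\in\mathcal P}\nu(I)\mathbf 1_I/|I|$, the bound $A(\Lambda)\le t^{-2}$ gives

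$$\sum_{I\in\mathcal P}\nu(I)\ell_I^s\lesssim\Lambda(t)/t^2,\qquad\|\bar\psi\|_2\lesssim\Lambda(t)/t.\tag{3.5}$$

By (3.1) and the Cauchy–Schwarz inequality,

$$\int|g|\,d\nu\lesssim\frac{\Lambda(t)}t\big(\|g\|_2+|g|_s/t\big).\tag{3.6}$$

This proves the upper bound.

Now take $\Lambda=\Lambda(t)/2$, so that $A(\Lambda)>t^{-2}$. Call $\ell_I^{d+2s}$ the weight of $I$. There is a finite family of disjoint heavy cubes with total weight between $2^{-d-2s}t^{-2}$ and $2t^{-2}$. Indeed, if all cubes in $\mathcal P_\Lambda$ have weight at most $t^{-2}$, collect them until the total exceeds $t^{-2}$. Otherwise start from a cube of larger weight. Every heavy cube has a heavy child, so we can descend until the weight is first at most $t^{-2}$.

Go through this family in order of decreasing size, and keep a cube if its threefold enlargement is disjoint from those of the cubes already kept. A discarded cube lies in the sevenfold enlargement of a kept cube that is at least as large. The kept cubes therefore have total weight of order $t^{-2}$. Let $\varphi_I\ge0$ be a rescaled copy of a fixed smooth function, equal to $1$ on $I$ and supported in its threefold enlargement. Put $g=t\sum\ell_I^s\varphi_I$, summing over the kept cubes. Then $\|g\|_2\lesssim1$, and $|g|_s\lesssim t$ by (3.2). Also,

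$$\int g\,d\nu\ge t\Lambda\sum\ell_I^{d+2s}\gtrsim\Lambda(t)/t.\qquad\square$$

**PROOF OF PROPOSITION 1.** The function $h$ is symmetric, and the bound on the kernels of the $\Pi_I$ gives

$$\int|h(y)|\,dy_2\cdots dy_m\lesssim\bar\psi(y_1).\tag{3.7}$$

In particular, $\|h\|_1\lesssim\nu(\Omega)$. Write $T_h(g_1,\dots,g_m)=\int h\prod_ig_i=T(Qg_1,\dots,Qg_m)$. Replace $f$ by $Qf$ in one argument at a time. By (3.1), (3.5) and Lemma 1,

$$|\theta(f)-T_h(f,\dots,f)|\lesssim\int|f-Qf|\,d\nu\lesssim\omega(t)/t.$$

Moreover,

$$E_fH=T_h(\Pi f,\dots,\Pi f)+mT_h(f-\Pi f,\Pi f,\dots,\Pi f).$$

This differs from $T_h(f,\dots,f)$ by terms with at least two arguments $f-\Pi f$. These are at most of order $\|h\|_1\|f-\Pi f\|_\infty^2\lesssim\nu(\Omega)N^{-2s/d}$. This proves (2.4).

Each of the $m+1$ summands of $H$ is bounded in absolute value by a multiple of a kernel $\bar H$, obtained by averaging $|h|$ over the grid cubes in all variables or in all but one. By (3.5) and (3.7), the one-variable Lebesgue marginals of $\bar H$ have $L_2$-norm $\lesssim\omega(t)$. Since $f$ and $f'$ are bounded by $B$, this yields (2.5). Apply (3.3) to $\bar H$ and Lebesgue measure, choosing for $i$ the variable that was not averaged if it lies in $S$. We obtain $\int H_S^2\,dP^{|S|}\lesssim N^{|S|-1}\omega^2(t)$. Now (2.6) follows from (2.2) and $N\le n$. $\square$

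**PROOF OF THEOREM 1.** The second inequality in (2.7) follows from (2.1) and Proposition 1, with $t=\sqrt n$ and $2^{-d}n<N\le n$.

For the first, let $g$ be admissible in (1.2). Put $g_0=g-\int g$ and $c=\min(1,B-1)/2$. For $0\le u\le1$, the density $f_u=1+ucg_0$ lies in $\mathcal F$, and $\int(f_u-1)^2\le1/n$. By (3.4), the polynomial $u\mapsto\theta(f_u)-\theta(1)$ is bounded by $4R_n$. Markov's inequality gives $c\int g_0\,d\nu\le8m^2R_n$. Since $|\int g|\le n^{-1/2}$, the inequality follows.

Smooth densities are dense among the continuous ones. By (D), the polynomial $u\mapsto\theta(1+ug)$ is therefore not constant for some smooth $g$ with $\int g=0$. Its derivative is nonzero at arbitrarily small $u$. Applying (3.4) at such a point gives

$$R_n\gtrsim n^{-1/2}.\tag{3.8}$$

Hence $r_n\lesssim R_n$ for all $s$. Constant $g$ in (1.2) show that $r_n\ge\nu(\Omega)n^{-1/2}$, so that $R_n\lesssim r_n$ for $s\ge d/4$.

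The nondecreasing function $\omega$ is bounded if and only if $g\mapsto\int g\,d\nu$ is $L_2$-continuous on the Hölder functions. By the Riesz representation theorem, this means that $\nu$ has a square-integrable density. The remaining assertions follow. $\square$

**PROOF OF THEOREM 2.** For positive $f\in\mathcal F$ and $\phi\in L_2$, let $\operatorname{sd}_f\phi$ be the standard deviation of $\phi(X_1)$, and put

$$e_f(\phi)=\sup\Big\{\int g\,d\nu_f-\int g\phi:\ \int g=0,\ |g|_s\le1\Big\}.$$

If $\int g=0$, then $\inf_\phi(\operatorname{sd}_f\phi-\int g\phi)$ is $0$ when $\int g^2/f\le1$, and $-\infty$ otherwise. Hölder balls are convex and compact in the sup-norm. The minimax theorem therefore gives

$$\sigma_f(t)=\inf_{\phi\in L_2}\big(\operatorname{sd}_f\phi+te_f(\phi)\big).\tag{3.9}$$

Let $f$ satisfy (S). By (3.6), $\sigma_f(t)\lesssim\omega(t)$. Conversely, center the nonnegative function of Lemma 1 and use $\nu_f\gtrsim\nu$ to obtain $\omega(t)\lesssim\sigma_f(t)+1$. The function $\sigma_f$ is concave, nondecreasing and not identically zero, so $\sigma_f(2)>0$. Hence $\sigma_f(t)\asymp\omega(t)$ for $t\ge2$.

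Let $f'\in\mathcal F$ with $\eta=\|f'-f\|_\infty$ small. Then $|\nu_{f'}-\nu_f|\lesssim\eta\nu$, and $\int g^2/f'=(1+O(\eta))\int g^2/f$. Using (3.6) again, we find

$$\sup_{t\ge2}|\sigma_{f'}(t)/\sigma_f(t)-1|\lesssim\eta.\tag{3.10}$$

We now define the estimators. From $\lfloor\sqrt n\rfloor$ observations compute a histogram that is consistent in the sup-norm, uniformly over $\mathcal F$. Let $\hat f$ be a nearest element of a finite $1/n$-net of $\mathcal F$. If $\hat f$ is not positive, define the estimators arbitrarily. Otherwise put $\hat\sigma=\sigma_{\hat f}(\sqrt n)$, let $a$ be the largest integer in $[1,n]$ with

$$\sigma_{\hat f}(a\sqrt n)\le(1+1/a)\hat\sigma,$$

and set $t=a\sqrt n$. Choose $\phi$ attaining the infimum (3.9) for $\hat f$ and $t$ up to $1/n$. Let $H$ be the kernel (2.3) with this $t$ and with $N\asymp n/\log n$. Computing $U$ and $P_n$ from the remaining observations, put

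$$\hat\theta=U(H)+P_n(\phi-\chi_{\hat f})-\int(\phi-\chi_{\hat f})\hat f.$$

Let the true law $P$ have density $f_n$. By conditioning, we may treat $\hat f$ as a deterministic sequence converging uniformly to $f$. Then (S) and (3.10) give $a\to\infty$, $\hat\sigma\sim\sigma_{\hat f}(t)\sim\sigma_n$, and $\omega(t)\lesssim\sigma_n$. Consequently,

$$\operatorname{sd}_{f_n}\phi\le(1+o(1))\sigma_n,\qquad e_{\hat f}(\phi)=o(\sigma_n/\sqrt n),\tag{3.11}$$

and the right side of (2.4) is $o(\sigma_n/\sqrt n)$. By (2.1),

$$\begin{aligned}\hat\theta-\theta(f_n)-(P_n-P)\phi={}&E_{f_n}H-\theta(f_n)+D+(P_n-P)(\chi_{f_n}-\chi_{\hat f})\\&+\int(f_n-\hat f)(\phi-\chi_{\hat f}).\end{aligned}$$

The terms in the first line on the right are $o_p(\sigma_n/\sqrt n)$ by Proposition 1. For the last term put $g=f_n-\hat f$. By (3.11), $\int g\phi-\int g\,d\nu_{\hat f}=o(\sigma_n/\sqrt n)$. The difference $\int g\chi_{\hat f}-\int g\,d\nu_{\hat f}$ is the derivative at zero of $u\mapsto E_{\hat f+ug}H-\theta(\hat f+ug)$. It is $o(\sigma_n/\sqrt n)$ by (2.4) and Markov's inequality. Thus

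$$\hat\theta-\theta(f_n)=(P_n-P)\phi+o_p(\sigma_n/\sqrt n).$$

By (S), there are functions $g_n$ with

$$\int g_n=0,\qquad\int g_n^2/f\le1,\qquad|g_n|_s=o(\sqrt n),\qquad\int g_n\,d\nu_f\sim\sigma_n.$$

By (3.6), $\int|g_n|\,d\nu\lesssim\sigma_n$. Put $\xi_n=g_n/f_n$. Then $P\xi_n=0$ and $P\xi_n^2\le1+o(1)$, and (3.11) gives

$$P(\phi\xi_n)=\int g_n\,d\nu_{\hat f}+o(\sigma_n)\sim\sigma_n.$$

Therefore $\operatorname{Var}(\phi/\sigma_n-\xi_n)\le P\xi_n^2-1+o(1)$. This forces $P\xi_n^2\to1$ and $\operatorname{Var}(\phi/\sigma_n-\xi_n)\to0$. As $\|\xi_n\|_\infty=o(\sqrt n)$, the Lindeberg condition holds for $\xi_n$, and (i) follows.

For (ii), take $f_n=f$ above. For fixed real $u$ and large $n$, the density $f+ug_n/\sqrt n$ lies in $\mathcal F$ and within $\delta$ of $f$. Since $P\xi_n^2\to1$ and $\|\xi_n\|_\infty=o(\sqrt n)$, these families are locally asymptotically normal with information $1$. Expanding (1.1), we obtain

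$$\theta(f+ug_n/\sqrt n)-\theta(f)=\frac u{\sqrt n}\int g_n\,d\nu_f+O\Big(\frac{\|g_n\|_\infty}n\int|g_n|\,d\nu\Big)=\frac{(u+o(1))\sigma_n}{\sqrt n}.$$

Assertion (ii) is now the local asymptotic minimax theorem; see Theorem 3.11.5 of van der Vaart and Wellner (1996). $\square$

**PROOF OF THEOREM 3.** (i) Divide $[0,1]$ into $N=\lceil n^{3/4}/\log^3n\rceil$ equal cells, and put $\tau=n^{-1/4}/\log n$. The oscillation of $f$ on a cell is $o(\tau)$. Form the histogram of $\lfloor n/\sqrt{\log n}\rfloor$ observations, and let $G$ be the union of the cells where it is at least $\tau$. A cell with average density $\tau$ has an expected count of order $\log^{3/2}n$. By Chernoff's bound, with probability tending to one, all cell averages of $f$ are at least $\tau/2$ in $G$ and at most $2\tau$ outside. We condition on such a $G$ and use only the remaining observations.

In this proof, let $\Pi g$ be the cell average of $g$ on $G$, and zero elsewhere. Then $\|f-\Pi f\|_\infty\lesssim\tau$ and $\Pi f\le(1+o(1))f$. Also, $\Pi$ is bounded on $L_2(P)$, uniformly in $n$.

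For cells $I_2,\dots,I_m\subset G$, the measure $\mu(\cdot\times I_2\times\dots\times I_m)$ is bounded by a multiple of $\nu_f$. By (I), it is absolutely continuous on $\{f>0\}$. Let $w(\cdot\,;I_2,\dots,I_m)$ be the density of its absolutely continuous part, which does not depend on $f$. Put

$$H'(x)=N^{m-1}w(x_1;I_2,\dots,I_m)\qquad\text{if }x_i\in I_i\subset G\text{ for all }i\ge2,$$

and $H'(x)=0$ otherwise. Let $H''=\Pi^{(1)}H'$ and $\hat\theta=U(mH'-(m-1)H'')$. The mean of $\hat\theta$ is

$$mT(f,\Pi f,\dots,\Pi f)-(m-1)T(\Pi f,\dots,\Pi f)=\theta(f)+O(\tau^2),$$

and $\tau^2=o(n^{-1/2})$.

Let $\psi_n$ and $\psi_n'$ be the densities on $\{f>0\}$ of $mT(\cdot,\Pi f,\dots,\Pi f)$ and $mT(\cdot,f,\Pi f,\dots,\Pi f)$. Both converge to $\psi_f$ in $L_1$ and are eventually bounded by $2\psi_f$. They therefore converge in $L_2(P)$. The projections of $mH'$ on single variables are $\psi_n$ and $m-1$ copies of $\Pi\psi_n'$. Those of $mH''$ all equal $\Pi\psi_n$. Hence the function $\chi_f$ in (2.1) is

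$$\psi_n+(m-1)\Pi(\psi_n'-\psi_n),$$

which tends to $\psi_f$ in $L_2(P)$. The cells in $G$ have $P$-mass at least $\tau/(2N)\asymp\log^2n/n$. Applying (3.3) to $H'$ and $H''$, we obtain $E D^2=o(1/n)$ from (2.2). This proves (i).

(ii) For $1<a<2$, the density of $X_1^a$ is square-integrable. So (D) holds, with

$$\theta(f)=\frac1a\int_0^1x^{1-a}f^2(x)\,dx,\qquad\psi_f(x)=\frac2ax^{1-a}f(x).$$

Let $f_0(x)=\frac43x^{1/3}$. Every continuous density $f\le2f_0$ satisfies (I). Fix a nonzero smooth $\beta$, supported in $(0,1)$, with $|\beta|\le1/2$ and $\int\beta=0$.

For $i\ge1$, put $\varepsilon=2^{-i/3}$ and divide $[2^{-i},2^{1-i}]$ into $\lfloor\varepsilon^{3-1/s}\rfloor$ equal cells. Their width $w$ is of order $\varepsilon^{1/s}$. Let $\beta_c$ be $\beta$ rescaled to the cell $c$. A perturbation at level $i$ adds $\varepsilon\sum_c\zeta_c\beta_c$ to the density, with signs $\zeta_c$. Perturbing $f_0$ at any set of levels gives a density between $f_0/2$ and $2f_0$, which is Hölder with exponent $s$ by (3.2).

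The perturbation at level $i$ changes $\theta$ by a term linear in $\zeta$ plus a positive constant $\gamma_i\asymp\varepsilon^{8-3a}$. Neither depends on the other levels. Call $\zeta$ favorable if the linear term is nonnegative. At least half of the sign vectors are favorable. Put $n_i=\lceil\varepsilon^{-(5+1/s)/2}\rceil$. Since $(5+1/s)/4>2$, we have $\sqrt{n_i}\,\gamma_i\to\infty$ if $a$ is close to $2$.

Draw $f$ at random, independently over the levels. With probability $1/2$ a level is left unperturbed, and otherwise it receives a uniformly chosen favorable sign vector. Fix all levels except $i$, and take $n=n_i$. Put $b_c=\varepsilon^2\int\beta_c^2/f_0\lesssim\varepsilon w$. For independent uniform sign vectors $\zeta,\zeta'$, the likelihood ratio of the perturbed mixture to the unperturbed law has second moment at most

$$4E\Big(1+\sum_c\zeta_c\zeta_c'b_c\Big)^n\le4\exp\Big(\frac{n^2}2\sum_cb_c^2\Big)\le4\exp(Cn^2\varepsilon^5w)\lesssim1.$$

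Thus the sum of the error probabilities of any test between them is bounded away from zero. It follows that $P_f(|\hat\theta-\theta(f)|\ge\gamma_i/2)$, at sample size $n_i$ and averaged over $f$, is bounded away from zero. If $\hat\theta$ were $\sqrt n$-consistent at each of these densities, the average would tend to zero by dominated convergence. $\square$

**PROOF OF THEOREM 4.** Put $F(x,b)=\sum_i\mu_b\{x_i\le x\}$. By Comte, Lion and Rolin (2000), the finite volumes of a globally subanalytic family of sets are polynomials in globally subanalytic functions of the parameters and their logarithms. So $F$ has this form.

By the preparation theorem of Lion and Rolin (1997), the range of $x$ splits into finitely many points and intervals on which these functions have Puiseux expansions in $b\downarrow0$, with fixed exponents and globally subanalytic coefficients. This yields an expansion of $F$ in terms $b^r(\log b)^j$. Since $F$ is bounded, it converges to the constant term. That term is piecewise a polynomial in globally subanalytic functions of $x$ and their logarithms, and it equals $\nu[0,x]$ off the atoms of $\nu$.

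Such a function of one variable is analytic outside a finite set $E$. On each side of a point of $E$, it is a finite sum of convergent Puiseux series in the distance $u$ to that point, multiplied by powers of $\log u$. Hence $\nu$ consists of atoms in $E$ and a density $\psi$. On each side of a point of $E$, the density either vanishes or is asymptotic to $cu^{\lambda'-1}|\log u|^{\kappa'}$, with $c>0$, rational $\lambda'>0$ and integer $\kappa'\ge0$. Assign the pair $(0,0)$ to atoms and $(1,0)$ to points where $\psi$ is continuous and positive. Let $\lambda$ be the smallest first component of all these pairs, and $\kappa$ the largest second component that accompanies it. This proves the first assertion.

If $\lambda>1/2$, then $\nu$ has a square-integrable density, and Theorem 1 applies. Otherwise put $u=n^{-1/(2s+1)}$, and let $E_u$ be the $u$-neighborhood of $E$. By (3.1), every $g$ admissible in (1.2) has $\|g\|_\infty\lesssim u^s$. Thus

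$$r_n\lesssim u^s\nu(E_u)+n^{-1/2}\Big(\int_{\Omega\setminus E_u}\psi^2\Big)^{1/2},\tag{3.12}$$

which has the stated order.

For $\lambda<1/2$, the matching lower bound comes from one bump of width of order $u$ and height of order $u^s$, placed at a point with pair $(\lambda,\kappa)$. For $\lambda=1/2$, use each dyadic $v\in[u,\sqrt u]$. Place a nonnegative bump of height $c(vn\log n)^{-1/2}$ at distances between $v$ and $2v$ from that point, on the relevant side. For small $c$ the sum $g$ is admissible by (3.2), and $\int g\,d\nu\asymp n^{-1/2}(\log n)^{\kappa+1/2}$. $\square$

The same computation verifies the examples. In Example 2, let $E$ be the sphere and $\lambda=(m-d)/2$. For $\lambda\le1/2$, the set $E_u$ is covered by $O(u^{1-d})$ cubes of side of order $u$, each of mass $O(u^{d-1+\lambda})$. By (3.1) and the Cauchy–Schwarz inequality they contribute $O(u^{s+\lambda})$, as in (3.12). Radial bumps give the lower bounds.

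In Example 1 with $m=a=2$, the density of $\nu_f$ is $\psi_f(x)=f(\sqrt{z-x^2})/\sqrt{z-x^2}$ for $x<\sqrt z$. The argument for (3.12) gives

$$\sigma_n\le O(1)+\Big(\int_0^{\sqrt z-u}\psi_f^2f\Big)^{1/2}.$$

Asymptotic equality is attained by a centered multiple of $(\sqrt z-x)^{-1/2}$, cut off smoothly at distances of order $u$ and $1/\log n$ from $\sqrt z$. This gives the stated variance and the slow variation in (S).

**PROOF OF THEOREM 5.** Both upper bounds use the same device. We write the functional as a sum of means of kernels, called blocks. For each block, its mean is $O(\alpha)$, and $n^{-|S|/2}$ times the $L_2$-norm of its projection on $S$ is $O(v_S)$ for $|S|\ge2$. We keep a block if $\max_Sv_S\le\alpha$, and add the U-statistics of the kept blocks. By (2.1) and (2.2), the error apart from the linear terms has $L_2$-norm at most of order

$$\sum_{|S|\ge2}\ \sum_{\text{blocks}}\min(\alpha,v_S).\tag{3.13}$$

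For fixed $a,b>0$, summing two geometric series gives, uniformly in $y_0$ and $w>0$,

$$\sum_{y\in y_0+\mathbb Z}\min(2^{-ay},w2^{by})\lesssim w^{a/(a+b)}.\tag{3.14}$$

(i) Let $\psi$ be the density of $\nu$. Let $\Pi_l$ be the sum of the $\Pi_I$ over the cubes of side $2^{-l}$, and put $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Then $\|\Delta_lf\|_\infty\lesssim2^{-ls}$. The kernel of $\Delta_l$ is bounded by a multiple of the averaging kernel at level $\max(l-1,0)$. The block $(l_1,\dots,l_m)$ is the kernel of the form $T(\Delta_{l_1}\cdot,\dots,\Delta_{l_m}\cdot)$.

For $|S|=j$, let $y$ and $l^*$ be the mean and the maximum of the $l_i$ with $i\in S$, and put $\pi=\prod_{i\notin S}2^{-sl_i}$. Apply (3.3) to the averaged measure $\mu$, choosing a variable of level $l^*$ as $i$. This shows that we may take

$$\alpha=\pi2^{-jsy},\qquad v_S=\pi n^{-j/2}2^{d(j-1)y/2}2^{-d(l^*-y)/2}.$$

Fix the differences $l^*-l_i$ for $i\in S$ and the levels outside $S$, and sum over $l^*$ by (3.14). The result is of order

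$$\pi\,2^{-c(l^*-y)}\,n^{-j^2s/(d(j-1)+2js)}$$

for some $c>0$. The first two factors are summable over the fixed indices. The last is largest for $j=2$. So (3.13) is $O(n^{-4s/(4s+d)})$.

Each ratio $\alpha/v_S$ is nonincreasing in every level. Given the other levels, the kept values of $l_i$ thus form a finite initial segment. Their linear terms in the $i$th variable add up to an orthogonal projection of a function bounded by a multiple of $\psi\prod_{r\ne i}2^{-sl_r}$. The total linear term is therefore $O(n^{-1/2})$. This proves (i).

(ii) We first remove the factor $W$. By Plancherel's theorem, the characteristic function $\varphi$ of $Y_1Y_2$ satisfies $|\varphi(t)|\lesssim(1+|t|)^{-1/2}$. Also, $|\varphi(t)|\ge\cos1$ for $|t|\le1$. So $W$ has a bounded continuous density, and its value $p(f)=(2\pi)^{-1}\int|\varphi|^4$ at zero is bounded below. By dominated convergence,

$$\theta(f)=p(f)\eta(f),\qquad\eta(f)=E_fV^{\lambda-M+1}.$$

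This is finite for bounded $f$ and tends to infinity as $f$ concentrates at a point. Hence (D) holds. The derivative of $p$ has a density bounded by a multiple of $\int|\varphi|^3$, and $V^{\lambda-M+1}$ has bounded one-variable marginals. So $\nu$ has a bounded density.

The U-statistic with kernel $(2\pi)^{-1}\int_{|t|\le\sqrt n}e^{itW}dt$ has bias $O(n^{-1/2})$ for $p(f)$. Its kernel has bounded projections on single variables and second moment $O(\sqrt n)$. Thus $p(f)$ can be estimated at the rate $n^{-1/2}$. On $\mathcal F$, both $p$ and $\eta$ take values in a compact subinterval of $(0,\infty)$, where products and quotients are Lipschitz. In view of (3.8), it suffices to prove the upper bound for $\eta$, and the lower bound $n^{-\rho_j}$ for $\eta$ whenever $\rho_j<1/2$.

For the upper bound, split the kernel of $\eta$ into the pieces

$$V^{\lambda-M+1}\mathbf 1[2^{-L-1}<V\le2^{-L}],\qquad L\ge0.$$

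The $L$th piece is bounded by a step function of level $L$ whose one-variable marginals are $O(2^{-L\lambda})$. For this piece, use the operators $\Delta_0,\dots,\Delta_{L-1}$ from (i), and replace $\Delta_L$ by $\mathrm{Id}-\Pi_{L-1}$. Applying one of them in each variable gives blocks $(L,l_1,\dots,l_M)$ with $0\le l_i\le L$. As in (i), we may take

$$\alpha=\pi2^{-\lambda(L-y)}2^{-(\lambda+js)y},\qquad v_S=\pi2^{-\lambda(L-y)}n^{-j/2}2^{(j-1-2\lambda)y/2}.$$

Fix the differences $L-l_i$ for $i\in S$ and the levels outside $S$. By (3.14), the sum of $\min(\alpha,v_S)$ over $L$ is of order $\pi2^{-\lambda(L-y)}n^{-\rho_j}$. This is summable over the fixed indices. The linear terms contribute at most a multiple of $n^{-1/2}\sum_L(L+1)^M2^{-L\lambda}$. These bounds also show that the series of kept U-statistics converges in $L_2$. The upper bound follows.

For the lower bound, fix $j$ with $\rho_j<1/2$. This is equivalent to

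$$\lambda+(j-1)s<(j-1)/(2j).\tag{3.15}$$

In particular $2js<1$, so that $K=\lceil n^{j/(j-1+2js)}\rceil\ge n$.

Write $V_i$ for the range of $x_1,\dots,x_i$, and $h_i$ for the $i$-variable marginal of $V_M^{\lambda-M+1}$ on $[0,1]^M$. For $i\ge3$,

$$\int_{\mathbb R}V_i^{\lambda-i+1}\,dx_i=\Big(1+\frac2{i-2-\lambda}\Big)V_{i-1}^{\lambda-i+2}.$$

Hence $h_i\le c_iV_i^{\lambda-i+1}$ for $i\ge2$, with $c_i>0$. On $[1/4,3/4]^i$ the difference of the two sides is bounded, because the omitted domain of integration has $V_M\ge1/4$.

We need a smooth $\beta$, supported in $(0,1)$, with $\int\beta=0$, $|\beta|\le1$, and

$$\int V_j^{\lambda-j+1}\prod_{i=1}^j\beta(x_i)\,dx\ne0.$$

Take a smooth density shrunk to width $u$, and subtract a fixed smooth density. The term with $j$ narrow factors is a positive multiple of $u^{\lambda-j+1}$. A term with $i<j$ narrow factors is $O(1+u^{\lambda-i+1})$. So a multiple of the difference has the required properties when $u$ is small.

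Let $G_0$ and $G_1$ be the laws on $[-1,1]$ with densities $(1\pm\mathcal L_j)/2$, where $\mathcal L_j$ is the Legendre polynomial of degree $j$. Their moments agree up to order $j-1$ and differ at order $j$. Put $\varepsilon=\delta K^{-s}$ and

$$f_\zeta(x)=1+\varepsilon\sum_c\zeta_c\beta(Kx-c),$$

summing over the cells $[c/K,(c+1)/K]\subset[1/4,3/4]$. The $\zeta_c$ are independent, all with law $G_0$ or all with law $G_1$. For small $\delta$, we have $f_\zeta\in\mathcal F$ and $\varepsilon\le1/2$.

Expand $\eta(f_\zeta)$ in powers of $\varepsilon$. The terms of degree less than $j$ have the same mean under both priors. In degree $j$, only products of $j$ factors from one cell contribute to the difference of the means. By the choice of $\beta$, this difference is of exact order $\varepsilon^jK^{-\lambda}$. In higher degrees, a difference arises only if two variables share a cell. The bound on $h_2$ shows that it is $O(\varepsilon^{j+1}K^{-\lambda})$. Thus the prior means of $\eta(f_\zeta)$ are separated by an amount of order

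$$\varepsilon^jK^{-\lambda}\asymp n^{-\rho_j}.$$

Changing one $\zeta_c$ changes $\eta(f_\zeta)$ by $O(\varepsilon/K)$, since $h_1$ is bounded. By the Efron–Stein inequality, the prior standard deviations are $O(\varepsilon K^{-1/2})$. By (3.15), they are negligible compared with the separation.

It remains to compare the two mixtures. The cell counts have the same law under both, and given the counts, the cells are independent. In a cell with $N$ observations, the rescaled conditional densities are $E\prod_{i=1}^N(1+\varepsilon\zeta\beta(y_i))$, with $\zeta$ drawn from $G_0$ or $G_1$. They are at least $2^{-N}$. By orthogonality, their squared $L_2$-distance is at most $4\sum_{i\ge j}\binom Ni\varepsilon^{2i}$. The count $N$ is binomial with parameters $n$ and $1/K$, and $K\ge n$. Hence

$$E\Big[2^N\binom Ni\Big]\le e\,(2n/K)^i/i!.$$

Bound the Kullback–Leibler divergence in each cell by the $\chi^2$-divergence. The total divergence is then at most a multiple of $K(n\varepsilon^2/K)^j\le\delta^{2j}$. For small $\delta$, Pinsker's inequality shows that the mixtures are within $1/2$ in total variation. Comparing an estimator of $\eta$ with the midpoint of the two prior means gives a test between them. So, with probability bounded away from zero under one of the priors, the estimator errs by at least a multiple of $n^{-\rho_j}$. $\square$
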